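# A Short Proof of the Identification of Joint Probabilities of Potential Outcomes from Covariate Information

Claude

*Autonomous unpublished manuscript*

## Abstract

For a binary exposure and a binary outcome, the joint probabilities of potential outcomes determine the probabilities of necessity and sufficiency, but data alone do not determine them. Shingaki and Kuroki (2021) proved that, under conditional independence and nondegeneracy conditions, they are identifiable from (i) one covariate together with covariate-specific causal risks, or (ii) two covariates, where each covariate takes at least four values. This paper gives short proofs of both theorems under the original hypotheses. The proof of (ii) is a dimension count. Each exposure–outcome group determines a plane, and the covariate distribution of each potential outcome type lies where two of these planes meet. No matrix inverse, eigenvector or moment recursion is needed. The same argument works under a weaker rank condition, which can hold when one covariate has three values and the other has two. Complete proofs are in the supplemental material that follows the references.

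## 1 Introduction

### 1.1 Practical Background

Whether an exposure caused a disease depends on two outcomes of the same subject, one with the exposure and one without. Only one of them is observed. Even a randomized experiment therefore gives, in general, only bounds on the probability of necessity (PN), the probability of sufficiency (PS), and the probability of necessity and sufficiency (PNS) [8, 11]. The usual remedy is monotonicity, which rules out subjects whom the exposure protects.

### 1.2 Identification from Covariate Information

Kuroki and Pearl [4] used proxies of an unmeasured confounder to recover causal effects through an eigenvalue problem. Miao et al. [6] showed that, for causal effects, inverting an observed matrix is enough. Shingaki and Kuroki [9] took the latent variable to be the pair of potential outcomes itself, and obtained the two theorems reproved here. Later work treats experimental studies [10] and non-compliance [3].

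The two-covariate theorem of [9] rests on similarity relations $P_x^{-1}Q_x=S^{-1}M_xS$, one for each exposure level (their equation (8)). Here $P_x$ and $Q_x$ are observed, $M_x$ is constant, and the latent matrix $S$ must be recovered from both relations together.

The shortest earlier route known to us goes through Mazaheri et al. [5]. They factor the moment matrices of two proxies through a latent class, invert them, and obtain the moments of the class-specific effect by a recursion. If the class is the pair of potential outcomes, the first two moments and the causal risks give the joint probabilities. Both routes need the two covariates to have an invertible $4\times4$ moment matrix.

### 1.3 Contribution

This paper replaces these matrix computations with one observation. A group of subjects with a given exposure and outcome contains only two of the four potential outcome types. An exposed group and an unexposed group have exactly one type in common. Intersecting the spans of their covariate distributions therefore isolates that type, already labeled.

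This proves the two-covariate theorem (Theorem 2) in a few lines. Since nothing is inverted, it also proves an extension to smaller tables (Theorem 3), which we have not seen stated before. For the one-covariate theorem (Theorem 1) the gain is more modest. Like [9], we pass through a linear system involving $QP^{-1}$, and we solve it by one argument that covers all four types.

Recovering mixture components by intersecting subspaces is a known idea, used for example by Ge and Zou [1] in nonnegative matrix factorization. What we add is that the consistency property supplies the subspaces and their labels directly. Our comparison of proofs is with the method described in the main text of [9] and with [5]. We have not made a line-by-line comparison with the supplement of [9] or with the proofs in [3, 10].

## 2 Preliminary

Let $X\in\{0,1\}$ be the exposure and $Y\in\{0,1\}$ the outcome, with $0<p(X=1)<1$. Let $Y_1$ and $Y_0$ be the potential outcomes, and assume consistency, $Y=Y_X$. The *potential outcome type* is $U=(Y_1,Y_0)$. We write its values as $u=st$, and put $u(1)=s$ and $u(0)=t$, so that $Y=U(X)$.

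The *group* $(x,y)$ consists of the subjects with $X=x$ and $Y=y$. It contains only the two types with $u(x)=y$.

| Type $u$ | Exposed group | Unexposed group |
|---|---|---|
| $11$ (doomed) | $(1,1)$ | $(0,1)$ |
| $10$ (causative) | $(1,1)$ | $(0,0)$ |
| $01$ (preventive) | $(1,0)$ | $(0,1)$ |
| $00$ (immune) | $(1,0)$ | $(0,0)$ |

A quantity is *identifiable* if the stated conditions and the available probabilities determine it. In each theorem we determine $p(x,u)$. This gives $p(u)$, $p(u\mid x)$, the causal risks $p(Y_x=y)$, and, when the denominators are positive,

$$
\mathrm{PNS}=p(U=10),\qquad
\mathrm{PN}=\frac{p(X=1,U=10)}{p(X=1,Y=1)},\qquad
\mathrm{PS}=\frac{p(X=0,U=10)}{p(X=0,Y=0)}.
$$

We use two conventions. First, if $p(u)=0$, distributions given $u$ are chosen arbitrarily. The conditions below turn out to exclude this case.

Second, outside Section 3.3 and Section 5, a covariate $Z$ with more than four values is reduced to four by pooling all values other than $z_1,z_2,z_3$ into $z_4$. The same is done for $W$, and "available" refers to the pooled table. Pooling preserves the conditional independences below and does not change the matrices (1) and (2).

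## 3 Identification

### 3.1 Case 1: One covariate and causal risks

Let $Z$ be an observed covariate. Writing $\mathbb 1\{\cdot\}$ for an indicator, define

$$
\begin{aligned}
\zeta&=\big(1,\ \mathbb 1\{Z=z_1\},\ \mathbb 1\{Z=z_2\},\ \mathbb 1\{Z=z_3\}\big)^\top,\\
c(x,y)&=\big(1,\ xy,\ x(1-y),\ (1-x)y\big)^\top .
\end{aligned}
$$

The matrices (2) and (3) of [9] are then

$$
P=E\big[c(X,Y)\,\zeta^\top\big],\qquad Q=E\big[(1,Y_1,Y_0)^\top\zeta^\top\big]. \tag{1}
$$

**Theorem 1** (Shingaki and Kuroki [9]). *Let $Z$ take at least four values. Then $p(u)$ and $p(u\mid x)$ are identifiable for all $u$ and $x$ under the following conditions.*

**Condition 1.** *The probabilities $p(x,y,z)$ and $p(Y_x=1\mid z)$ are available for all $x,y$ and $z\in\{z_1,\dots,z_4\}$.*

**Condition 2.** $X\perp\!\!\!\perp Z\mid U$.

**Condition 3.** *$P$ is invertible, and the four columns of $QP^{-1}$ are distinct and nonzero.*

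The proof is in A.1. It uses the second half of Condition 3 only to know that the second and third columns are nonzero and differ from the fourth.

### 3.2 Case 2: Two covariates and no causal risks

Let $W$ be a second observed covariate, and define $\omega$ from $W$ as $\zeta$ was defined from $Z$. The matrices (5) and (6) of [9] are

$$
P_x=E\big[\omega\,\zeta^\top\mid X=x\big],\qquad x\in\{0,1\}. \tag{2}
$$

**Theorem 2** (Shingaki and Kuroki [9]). *Let $Z$ and $W$ each take at least four values. Then $p(u)$ and $p(u\mid x)$ are identifiable for all $u$ and $x$ under the following conditions.*

**Condition 4.** *The probabilities $p(x,y,z,w)$ are available for all $x,y$, $z\in\{z_1,\dots,z_4\}$ and $w\in\{w_1,\dots,w_4\}$.*

**Condition 5.** $W\perp\!\!\!\perp Z\mid\{X,U\}$ *and* $X\perp\!\!\!\perp Z\mid U$.

**Condition 6.** *$P_1$ and $P_0$ are invertible.*

The proof is in A.2. It uses three objects, the first two of which are row vectors indexed by $z$:

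$$
f_u=\big(p(z\mid u)\big)_z,\qquad
r(x,y,w)=\big(p(x,y,z,w)\big)_z,\qquad
L(x,y)=\operatorname{span}_w\, r(x,y,w).
$$

The vectors $f_u$ are unknown, whereas the spaces $L(x,y)$ are observed. The proof shows that $f_{st}$ is the only probability vector in both $L(1,s)$ and $L(0,t)$.

### 3.3 Case 3: Two covariates with fewer values

The intersection argument needs only that the planes being intersected are different.

**Theorem 3.** *Let $Z$ and $W$ take finitely many values, and let their joint distribution with $(X,Y)$ be available. Then $p(u)$ and $p(u\mid x)$ are identifiable for all $u$ and $x$ under Condition 5 and the following condition.*

**Condition 7.** *Each $L(x,y)$ has dimension two, and $L(1,s)\neq L(0,t)$ for all $s,t\in\{0,1\}$.*

The proof is in A.3. We make two remarks. First, Condition 7 concerns only the observed distribution, and A.2 shows that it follows from Conditions 5 and 6. Second, it is strictly weaker than Condition 6 under Condition 5. Section 5 gives a strictly positive model that satisfies it with three values of $Z$ and two of $W$, so that the table of $(W,Z)$ given $X=x$ has rank at most two.

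## 4 Estimation

In Case 2 the intersection can be written as a formula. Let $T(x,y)$ be the $4\times4$ matrix with rows $r(x,y,w)$. Put

$$
T(x)=T(x,0)+T(x,1),\qquad m_x=\big(p(x,z)\big)_z,\qquad \mathbf 1=(1,1,1,1)^\top .
$$

**Corollary 1.** *Under Conditions 4–6,*

$$
p(X=x,U=st)=m_x\,T(1)^{-1}T(1,s)\,T(0)^{-1}T(0,t)\,\mathbf 1 . \tag{3}
$$

*For an i.i.d. sample of size $n$, replacing probabilities by sample proportions in (3) gives estimators that are defined with probability tending to one. They are consistent and jointly asymptotically normal at rate $\sqrt n$, with a possibly singular covariance matrix.*

The proof is in A.4. These estimators need no numerical optimization, although they may fall outside $[0,1]$ in finite samples. We do not claim the device in (3) as new. Such products drive the recursion of [5] and the observable operators of Hsu et al. [2].

## 5 Numerical Example

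The following exact example illustrates Theorem 3, with $Z$ taking three values and $W$ two. The table lists $150\,r(x,y,w)$.

| Group $(x,y)$ | $w_1$ | $w_2$ | Sum over $w$ |
|---|---|---|---|
| $(1,1)$ | $(6,5,7)$ | $(10,6,14)$ | $(16,11,21)$ |
| $(1,0)$ | $(2,3,7)$ | $(3,4,11)$ | $(5,7,18)$ |
| $(0,1)$ | $(3,4,5)$ | $(5,6,7)$ | $(8,10,12)$ |
| $(0,0)$ | $(4,3,11)$ | $(5,4,15)$ | $(9,7,26)$ |

In each group the two vectors are linearly independent. The plane $L(1,s)$ consists of the vectors whose first entry is $(1+s)/6$ of their sum. The plane $L(0,t)$ consists of those whose second entry is $(1+t)/6$ of their sum. Thus Condition 7 holds, and under Condition 5 the intersections give

$$
6f_{11}=(2,2,2),\quad 6f_{10}=(2,1,3),\quad 6f_{01}=(1,2,3),\quad 6f_{00}=(1,1,4).
$$

Now expand each observed vector in the two types of its group. For instance, $(6,5,7)=2\,(2,2,2)+(2,1,3)$. The coefficients are the values of $25\,p(x,w,u)$.

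| $(x,w)$ | $u=11$ | $u=10$ | $u=01$ | $u=00$ |
|---|---|---|---|---|
| $(1,w_1)$ | 2 | 1 | 1 | 1 |
| $(1,w_2)$ | 1 | 4 | 1 | 2 |
| $(0,w_1)$ | 1 | 1 | 1 | 2 |
| $(0,w_2)$ | 2 | 1 | 1 | 3 |

These entries are positive and sum to 25. Hence $p(x,w,u)\,p(z\mid u)$ is a strictly positive model that satisfies Condition 5 and reproduces the observed table. We obtain $\mathrm{PNS}=7/25$, $\mathrm{PN}=5/8$ and $\mathrm{PS}=2/7$. Monotonicity fails, since $p(U=01)=4/25$.

## 6 Discussion

The proof of Theorem 2 shows what each assumption does. Consistency confines each group to two types. Condition 5 gives each type a single distribution of $Z$, shared by its two groups. The covariate $W$ only has to vary the proportions of the two types within each group, which is why two values can suffice.

The simpler proof does not make these assumptions more plausible. Condition 5 requires the type to account for all the association between $Z$ and $(X,W)$, which is a strong requirement. Moreover, the intersection is sensitive to sampling error when two planes nearly coincide. We have not studied finite-sample behavior or efficiency.

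## Supplemental Material

## A Proofs of Theorems

### A.1 Proof of Theorem 1

By Condition 1, $P$ and $Q$ are known, and hence so is $K=QP^{-1}$. For $u=st$, put $a_u=p(X=1\mid u)$ and

$$
c_u=a_u\,c(1,s)+(1-a_u)\,c(0,t),\qquad
v_u=(1,s,t)^\top,\qquad
g_u=E\big[\zeta\,\mathbb 1\{U=u\}\big].
$$

Consistency and Condition 2 give

$$
P=\sum_u c_u\,g_u^\top,\qquad Q=\sum_u v_u\,g_u^\top .
$$

Since $P$ is invertible, the four $c_u$ form a basis of $\mathbb R^4$, and so do the four $g_u$. Comparing the coefficients of $g_u^\top$ in $KP=Q$ gives $Kc_u=v_u$, that is,

$$
a_u\,K\{c(1,s)-c(0,t)\}=v_u-K\,c(0,t).
$$

In the standard basis, $c(1,s)-c(0,t)$ is one of $e_2$, $e_3$, $e_2-e_4$, $e_3-e_4$. The vector multiplying $a_u$ is therefore a column of $K$ or a difference of two columns, and it is nonzero by Condition 3. This determines $a_u$, and hence $c_u$.

The first column of $P$ is $\sum_u p(u)\,c_u$, so the $p(u)$ are its coordinates in a known basis. Finally, $p(X=1,u)=a_u\,p(u)$ and $p(X=0,u)=(1-a_u)\,p(u)$. ∎

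### A.2 Proof of Theorem 2

Condition 5 gives $p(z\mid x,w,u)=p(z\mid u)$. By consistency,

$$
r(x,y,w)=\sum_{u:\,u(x)=y}p(x,w,u)\,f_u . \tag{A.1}
$$

So the observed space $L(x,y)$ lies in the span of the two vectors $f_u$ with $u(x)=y$.

The rows and columns of $P_x$ are formed by adding and rescaling those of the table $\big(p(x,z,w)\big)_{w,z}$. By Condition 6, this table has rank four. Its rows are $r(x,0,w)+r(x,1,w)$, so $L(x,0)+L(x,1)=\mathbb R^4$. Counting dimensions, the four $f_u$ form a basis, and

$$
L(1,s)=\operatorname{span}\{f_{s0},f_{s1}\},\qquad
L(0,t)=\operatorname{span}\{f_{0t},f_{1t}\}. \tag{A.2}
$$

These two planes share exactly one basis vector, $f_{st}$. Hence $f_{st}$ is the only vector of $L(1,s)\cap L(0,t)$ whose entries sum to one, and the basis is known. Summing (A.1) over $y$ and $w$ shows that the $p(x,u)$ are the coordinates of the observed vector $\big(p(x,z)\big)_z$ in this basis. ∎

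### A.3 Proof of Theorem 3

Equation (A.1) uses only consistency and Condition 5, so it still holds. Since each $L(x,y)$ has dimension two, (A.2) holds, and the two vectors spanning each plane are linearly independent.

The distinct planes $L(1,s)$ and $L(0,t)$ both contain $f_{st}\neq0$, so they meet exactly in the line it spans. Thus $f_{st}$ is again the only vector in their intersection whose entries sum to one. Equation (A.1) now expands an observed vector in two known, linearly independent vectors. This determines every $p(x,w,u)$, and hence every $p(x,u)$. ∎

### A.4 Proof of Corollary 1

By A.2, $\mathbb R^4=L(x,0)\oplus L(x,1)$ and the rows of $T(x)$ form a basis. Right multiplication by $T(x)^{-1}T(x,y)$ sends the row $r(x,0,w)+r(x,1,w)$ to $r(x,y,w)$. It is therefore the projection onto $L(x,y)$ along $L(x,1-y)$. By (A.2), it fixes $f_u$ if $u(x)=y$ and sends $f_u$ to zero otherwise.

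Applying the two projections in (3) to $m_x=\sum_u p(x,u)f_u$ leaves $p(X=x,U=st)\,f_{st}$. Since $f_{st}\mathbf 1=1$, this proves (3).

The right side of (3) is a rational function of the observed cell probabilities, and its denominator $\det T(1)\det T(0)$ is nonzero at the true distribution. It is thus defined and continuously differentiable in a neighborhood of that distribution. The sample proportions are consistent and asymptotically normal by the multinomial central limit theorem. A continuously differentiable map preserves both properties (the delta method; see, e.g., [7]). ∎
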